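\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}


\begin{document}

\title{A Short Proof of the Error Bounds for Adaptively Blocked Particle Filtering in Dynamic Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Blocking protects a particle filter from the dimension of the model, at the price of a bias concentrated near the block borders. Bertoli and Bishop (2014) cycle through several partitions and bound the time-averaged bias at a site by an average over its distances to the borders. Their argument combines filter stability, a time-uniform decay of correlations and a one-step error estimate. We give a self-contained proof that needs none of these. The exact and blocked filters are marginals of two space-time fields that agree along the blocks containing the site, and one elementary inequality compares them. The bound follows with the original hypotheses and constants, from an estimate that holds at each time and for any order of the partitions. The same inequality gives the accompanying variance bound, which was stated without proof.
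\end{abstract}

\section{Introduction}

A particle filter approximates the conditional law of a hidden Markov process by weighted samples. The number of samples it needs typically grows exponentially with the dimension \cite{bickel}. When the state is a random field with local dynamics, one remedy is to cut the field into blocks and reweight each block by its own observations. The error then splits into a variance, governed by the size of the blocks, and a bias, caused by the cuts.

\subsection{Background: The Motivating Papers}

Rebeschini and van Handel \cite{rvh} bounded both terms for a fixed partition. For the bias they prove that the exact filter is locally stable, that one blocking step makes a small error, and that the blocked filter retains a decay of correlations at all times. These steps rest on the Dobrushin comparison theorem \cite{dobrushin,follmer}. Later analyses such as \cite{ningionides,ning} also proceed through a decay of correlations.

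Bertoli and Bishop \cite{bb} let the partition change with time. Their main theorem, the bias bound \cite[Theorem 2]{bb}, shows that cycling through partitions averages the bound over the positions of the borders. Their argument imports the three steps above and adds a comparison of correlation coefficients across partitions. They also state a variance bound \cite[Theorem 1]{bb}, whose proof they omit.

The closest precedent for our argument is a second paper of Rebeschini and van Handel \cite[Section 4.2]{rvh2}. There the blocked filter is realised as a marginal of an artificial space-time field, which is compared directly with the smoothing distribution. That analysis allows a weaker mixing hypothesis. It concerns a fixed partition, and it relies on the generalised comparison theorem for blocks of sites developed in that paper.

\subsection{Contribution}

We prove the bias bound of \cite{bb} from first principles. The idea of a direct space-time comparison is taken from \cite{rvh2}, and two things make it short here. First, our artificial field keeps the true dynamics in just one block at each time, so it does not matter how successive partitions overlap. Second, no comparison theorem has to be imported: the chain rule for total variation and a lower bound on the single-site conditional laws suffice (Lemma \ref{lem:compare}). That lemma is a crude form of the Dobrushin--F\"ollmer estimate \cite{dobrushin,follmer}. Its device of revealing sites one at a time is familiar from proofs of strong spatial mixing; see \cite{gmp,peledspinka}.

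We also prove the variance bound, so that the whole error bound of \cite{bb} is covered. For this we apply the same lemma on the computation tree of \cite[Section 3.4]{rvh}, treating the sampling error as a perturbation of the weights on the tree.

\subsection{Paper Organisation}

Sections 2 and 3 fix the model and the filters. Section 4 states the results and Section 5 comments on them. Section 6 contains the entire proof of the bias bound. Section 7 proves the variance bound and is not needed for Section 6.

\section{Problem Setup}

The model is that of \cite{rvh,bb}. Let $V$ be the vertex set of a finite graph with graph distance $d$. Fix an integer $r\geq1$ and put
$$
N(v)\triangleq\{u\in V:d(u,v)\leq r\},\qquad \Delta\triangleq\max_{v\in V}|N(v)|.
$$
The hidden chain $(X_n)$ and the observations $(Y_n)$ take values in products $\mathbb{X}=\prod_v\mathbb{X}^v$ and $\mathbb{Y}=\prod_v\mathbb{Y}^v$ of Polish spaces. Given $X_{n-1}=y$, the coordinates $X_n^v$ are independent with densities $p^v(y,\cdot)$ with respect to measures $\psi^v$, and $p^v(y,\cdot)$ depends on $y$ only through $y^{N(v)}$. Given the hidden chain, the $Y_n^v$ are independent with densities $g^v(X_n^v,\cdot)$. The chain starts at an arbitrary point $X_0=x$, which we suppress from the notation.

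Throughout we make the assumption of \cite[Theorem 2]{bb}:
\begin{equation}\label{eq:mixing}
\varepsilon\leq p^v\leq\varepsilon^{-1}\quad(v\in V),\qquad \varepsilon_0\triangleq\Big(1-\frac{1}{18\Delta^2}\Big)^{1/2\Delta}<\varepsilon<1 .
\end{equation}
(If $\varepsilon=1$, all the hidden variables are independent and there is no bias.) We write
$$
q\triangleq1-\varepsilon^{2\Delta},\qquad \beta\triangleq-\frac{1}{2r}\log(18\Delta^2q)>0 .
$$

The observations are held fixed. Almost surely the measures $g^u(z,Y_s^u)\psi^u(dz)$ have finite positive mass, as is needed for the filters to be defined. Let $\lambda_s^u$ be their normalisations to probability measures. For $K\subseteq V$ put
$$
\lambda_s^K\triangleq\bigotimes_{u\in K}\lambda_s^u,\qquad p^K(y,z)\triangleq\prod_{u\in K}p^u(y,z^u).
$$

\section{Adaptively Blocked Particle Filtering}

Let $\mathcal{K}_0,\ldots,\mathcal{K}_{m-1}$ be partitions of $V$, and let a switching signal $\sigma:\mathbb{N}\to\{0,\ldots,m-1\}$ select the one used at each time. Three filters are involved, all started at $\delta_x$.

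The exact filter $\pi_s$ is the law of $X_s$ given $Y_1,\ldots,Y_s$. By Bayes' rule,
\begin{equation}\label{eq:exact}
\pi_s(dz)\propto\pi_{s-1}\big(p^V(\cdot,z)\big)\,\lambda_s^V(dz).
\end{equation}

The ideal blocked filter $\tilde\pi_s=\tilde{\mathsf{F}}_s\tilde\pi_{s-1}$ replaces the predicted law by the product of its block marginals before conditioning on $Y_s$. Since each $p^u$ integrates to one, this means
\begin{equation}\label{eq:blocked}
\tilde{\mathsf{F}}_s\nu=\bigotimes_{K\in\mathcal{K}_{\sigma(s)}}(\tilde{\mathsf{F}}_s\nu)^K,\qquad (\tilde{\mathsf{F}}_s\nu)^K(dz^K)\propto\nu\big(p^K(\cdot,z)\big)\,\lambda_s^K(dz^K).
\end{equation}

The particle filter draws independent samples $Z_1,\ldots,Z_N$ from the predicted law $\hat\pi_{s-1}(p^V(\cdot,z))\bigotimes_u\psi^u(dz^u)$. With $g^K(z)\triangleq\prod_{u\in K}g^u(z^u,Y_s^u)$, it then sets
\begin{equation}\label{eq:particle}
\hat\pi_s=\bigotimes_{K\in\mathcal{K}_{\sigma(s)}}\hat\pi_s^K,\qquad \hat\pi_s^K\propto\sum_{l=1}^Ng^K(Z_l)\,\delta_{Z_l^K}.
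\end{equation}

Let $K_j(v)$ be the block of $\mathcal{K}_j$ containing $v$. The border of a block is $\partial K\triangleq\{u\in K:N(u)\not\subseteq K\}$. Put $d_j(v)\triangleq d(v,\partial K_j(v))$, with $d(v,\emptyset)=\infty$, and
$$
\theta_m(v)\triangleq\frac1m\sum_{j=0}^{m-1}d_j(v),\quad \vartheta_m(v)\triangleq\frac1m\sum_{j=0}^{m-1}e^{-\beta d_j(v)},\quad \Delta_d(v)\triangleq\max_jd_j(v),\quad \nabla_d(v)\triangleq\min_jd_j(v).
$$
The size of the largest block in any of the partitions is $|\mathcal{K}|_\infty$.

\section{The Main Results}

For measures on a product space and a set $J$ of coordinates, let
$$
\|\nu-\nu'\|_J\triangleq\sup_f|\nu(f)-\nu'(f)|,\qquad \tn{\nu-\nu'}_J\triangleq\sup_f\mathbf{E}\big[|\nu(f)-\nu'(f)|^2\big]^{1/2}.
$$
The suprema run over measurable $f$ with $|f|\leq1$ that depend only on the coordinates in $J$. We omit $J$ when it contains all coordinates. The expectation is over the sampling, so the two norms agree for $\pi_n-\tilde\pi_n$.

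\begin{theorem}[Variance Bound]\label{thm:variance}
Assume \eqref{eq:mixing}, and that $\kappa\leq g^v\leq\kappa^{-1}$ for some $0<\kappa<1$ and all $v\in V$. For every $\sigma$, $n\geq0$, $x\in\mathbb{X}$ and $v\in V$,
$$
\tn{\tilde\pi_n-\hat\pi_n}_v\leq\alpha\,\frac{|\mathcal{K}|_\infty e^{\beta'|\mathcal{K}|_\infty}}{\sqrt N},
$$
where $\alpha=36\Delta^2$ and $\beta'=1+(2\Delta+8)\log\varepsilon^{-1}+3\log\kappa^{-1}$.
\end{theorem}

This is \cite[Theorem 1]{bb} with explicit constants. That statement writes $\mu$ for the initial law while quantifying over $x$; we read it with $\mu=\delta_x$, as in the bias bound.

\begin{theorem}[Bias Bound]\label{thm:bias}
Assume \eqref{eq:mixing}. For every $\sigma$, $n\geq1$, $x\in\mathbb{X}$ and $v\in V$,
\begin{equation}\label{eq:pointwise}
\|\pi_n-\tilde\pi_n\|_v\leq6e^{-\beta}(1-\varepsilon^{2\Delta})\max_{1\leq s\leq n}e^{-\beta(n-s+d_{\sigma(s)}(v))}.
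\end{equation}
If $\sigma(s)=s\ (\mathrm{mod}\ m)$, then for every $n\geq0$,
\begin{equation}\label{eq:average}
\begin{split}
\frac1m\sum_{k=0}^{m-1}\|\pi_{n-k}-\tilde\pi_{n-k}\|_v
&\leq\frac{8e^{-\beta}}{1-e^{-\beta}}(1-\varepsilon^{2\Delta})\,\vartheta_m(v)\\
&\leq\frac{8e^{-\beta}}{1-e^{-\beta}}(1-\varepsilon^{2\Delta})\exp\Big[-\beta e^{-\beta(\Delta_d(v)-\nabla_d(v))}\frac1m\theta_m(v)\Big].
\end{split}
\end{equation}
\end{theorem}

Display \eqref{eq:average} is \cite[Theorem 2]{bb}. As there, terms with a negative time index are zero. The last expression is defined only when the distances $d_j(v)$ are finite.

\subsection{Proof Strategy}

Both proofs write the two measures being compared as marginals of two fields on a common space. One of the fields has weak, local interactions. Lemma \ref{lem:compare} bounds the error at a coordinate by the local mismatch between the fields there, plus a small multiple of the errors at neighbouring coordinates. Taking a maximum over the coordinates closes this inequality. For the bias, the mismatch vanishes near $(n,v)$. For the variance, it is of order $N^{-1/2}$ everywhere.

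\section{Discussion on the Bounds and Changing Partitions}

Estimate \eqref{eq:pointwise} says that the bias at $(n,v)$ is controlled by the space-time distance to the nearest cut. The cyclic order is used only to average it. The two theorems have the same threshold $\varepsilon_0$, which does not depend on the partitions, and adding them bounds the total error $\tn{\pi_n-\hat\pi_n}_v$. We do not attempt to reach the weaker mixing hypothesis of \cite{rvh2}.

The change of partition is the delicate point of the original argument. It is handled by \cite[Proposition 1]{bb}, whose proof uses the inequality $|at-b/t|\leq|a-b|t^2$ for $a,b>0$ and $t\geq1$ \cite[Lemma 3]{bb}. This inequality fails when $a=b$ and $t>1$. The proof below never compares two partitions, and it confirms that the theorem is correct as stated.

\section{Proof of the Bias Bound}

Let $I$ be a finite set and $\lambda=\bigotimes_{i\in I}\lambda^i$ a product probability measure. A \emph{weight} is a measurable function on the product space that is bounded away from zero and infinity. Two weights $w,\tilde w$ define probability measures $\rho\propto w\lambda$ and $\tilde\rho\propto\tilde w\lambda$. For $J\subseteq I$ and every $z$, we define $\rho(\cdot\,|z^J)$ by freezing the coordinates in $J$ at $z^J$ and normalising in the others. Let $\gamma_z^i$ be the law of coordinate $i$ under $\rho(\cdot\,|z^{I\setminus\{i\}})$, and define $\tilde\gamma_z^i$ likewise. The mismatch at $i$ is
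$$
b_i\triangleq\int\|\gamma_z^i-\tilde\gamma_z^i\|\,\tilde\rho(dz).
$$

Call $w$ \emph{local} if it is a product of factors with values in $[\varepsilon,\varepsilon^{-1}]$, where each factor involves at most $\Delta+1$ coordinates and each coordinate occurs in at most $\Delta+1$ factors. In that case $\gamma_z^i$ depends only on $z^{\Gamma(i)}$, where $\Gamma(i)$ is the set of other coordinates sharing a factor with $i$. Changing $z^i$ alters $w$ by a ratio of at most $\varepsilon^{-2(\Delta+1)}$, so
\begin{equation}\label{eq:minor}
\gamma_z^i\geq(1-\eta)\lambda^i,\qquad\eta\triangleq1-\varepsilon^{2(\Delta+1)}.
\end{equation}
Since $\eta\leq1-\varepsilon^{4\Delta}\leq2q$ and $|\Gamma(i)|\leq\Delta(\Delta+1)\leq2\Delta^2$, we also have
\begin{equation}\label{eq:small}
\eta\,|\Gamma(i)|\leq4\Delta^2q=\tfrac29e^{-2\beta r}.
\end{equation}

\begin{lemma}[Comparing Two Fields]\label{lem:compare}
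Let $w$ be local and let $\tilde w$ be any weight. For $A,J\subseteq I$ put
$$
D(A|J)\triangleq\int\big\|\rho(\cdot\,|z^J)-\tilde\rho(\cdot\,|z^J)\big\|_A\,\tilde\rho(dz),\qquad D_i\triangleq\max_{J\subseteq I}D(\{i\}|J).
$$
Then $\|\rho-\tilde\rho\|_i\leq D_i$ and
$$
D_i\leq b_i+\eta\sum_{j\in\Gamma(i)}D_j .
$$
\end{lemma}

\begin{proof}
The first claim is the case $J=\emptyset$. For the second, write $\nu=\rho(\cdot\,|z^J)$ and $\tilde\nu=\tilde\rho(\cdot\,|z^J)$. Coordinates in $J$ have the same value under both measures, so they can be dropped from $A$. For $j\notin J$, the identity
$$
\nu(f)-\tilde\nu(f)=\int\nu(f|y^j)\,(\nu-\tilde\nu)(dy)+\int\big[\nu(f|y^j)-\tilde\nu(f|y^j)\big]\,\tilde\nu(dy)
$$
gives $D(A\cup\{j\}|J)\leq D_j+D(A|J\cup\{j\})$, on taking the supremum over $f$ and integrating against $\tilde\rho(dz)$. By induction on $|A|$,
\begin{equation}\label{eq:chain}
D(A|J)\leq\sum_{j\in A}D_j .
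\end{equation}

Now let $i\notin J$, and let $f$ be a function of coordinate $i$ with $|f|\leq1$. Conditioning on all the other coordinates gives
$$
\nu(f)-\tilde\nu(f)=\int\big[\gamma_y^i(f)-\tilde\gamma_y^i(f)\big]\,\tilde\nu(dy)+\int\big[\gamma_y^i(f)-(1-\eta)\lambda^i(f)\big]\,(\nu-\tilde\nu)(dy),
$$
where the constant $(1-\eta)\lambda^i(f)$ integrates to zero. The last integrand depends only on $y^{\Gamma(i)}$, and by \eqref{eq:minor} its absolute value is at most $\eta$. Hence $D(\{i\}|J)\leq b_i+\eta D(\Gamma(i)|J)$, and \eqref{eq:chain} completes the proof.
\end{proof}

We now construct the two fields. Fix $n\geq1$ and $v\in V$, and let $U_s\triangleq K_{\sigma(s)}(v)$. Take $I=\{1,\ldots,n\}\times V$, where coordinate $(s,u)$ is $z_s^u\in\mathbb{X}^u$ with reference measure $\lambda_s^u$. With $z_0=x$, put
$$
w(z)\triangleq\prod_{s=1}^np^V(z_{s-1},z_s),\qquad\tilde w(z)\triangleq\prod_{s=1}^np^{U_s}(z_{s-1},z_s)\,h_s(z_s),
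$$
where
$$
h_s(z_s)\triangleq\prod_{K\in\mathcal{K}_{\sigma(s)},\,K\neq U_s}\tilde\pi_{s-1}\big(p^K(\cdot,z_s)\big).
$$
The weight $w$ is local, with factors $p^u(z_{s-1},z_s^u)$. The function $h_s$ does not involve the sites of $U_s$. Call $(s,u)$ \emph{interior} if $u\in U_s$ and either $s=n$ or $N(u)\subseteq U_{s+1}$.

\begin{lemma}[The Filters as Marginals]\label{lem:fields}
The law of $z_n$ is $\pi_n$ under $\rho$ and $\tilde\pi_n$ under $\tilde\rho$. Moreover $b_i\leq2\eta$ for all $i$, and $b_i=0$ if $i$ is interior.
\end{lemma}

\begin{proof}
By \eqref{eq:blocked},
$$
\tilde\pi_s(dz_s)\propto\Big(\int p^{U_s}(z_{s-1},z_s)\,\tilde\pi_{s-1}(dz_{s-1})\Big)h_s(z_s)\,\lambda_s^V(dz_s).
$$
Integrating $z_1,\ldots,z_{n-1}$ out of $\tilde w\lambda$ in this order therefore leaves a multiple of $\tilde\pi_n$. The claim for $\rho$ follows from \eqref{eq:exact} in the same way.

If $i=(s,u)$ is interior, the factors involving $z_s^u$ are the same in $w$ and $\tilde w$, so $\gamma_z^i=\tilde\gamma_z^i$. For any $i=(s,u)$, changing $z_s^u$ affects at most $\Delta$ factors of $\tilde w$ at time $s+1$. At time $s$ it affects only $p^u(z_{s-1},z_s^u)$ or one factor of $h_s$. Each of these changes by a ratio of at most $\varepsilon^{-2}$; for $h_s$ this is because the ratio bound on $p^u$ survives integration. So $\tilde\gamma_z^i$ also satisfies \eqref{eq:minor}, whence $\|\gamma_z^i-\tilde\gamma_z^i\|\leq2\eta$.
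\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}

Abbreviate $d_j=d_j(v)$, and let $\ell(s,u)\triangleq n-s+d(v,u)$. A coordinate in $\Gamma(s,u)$ is either at time $s$ and within distance $2r$ of $u$, or at time $s\pm1$ and within distance $r$ of $u$. Thus $\ell(j)\leq\ell(i)+2r$ for $j\in\Gamma(i)$. By Lemma \ref{lem:compare} and \eqref{eq:small}, the number $M\triangleq\max_ie^{-\beta\ell(i)}D_i$ satisfies
$$
M\leq\max_ie^{-\beta\ell(i)}b_i+\tfrac29M .
$$
Since $\ell(n,v)=0$ and $\frac97\cdot2\eta\leq6q$, Lemma \ref{lem:fields} gives
$$
\|\pi_n-\tilde\pi_n\|_v\leq D_{(n,v)}\leq M\leq6q\max_{i\text{ not interior}}e^{-\beta\ell(i)},
$$
an empty maximum being zero.

Suppose $(s,u)$ is not interior. There are two cases.
\begin{itemize}
\item If $u\notin U_s$, every path from $v$ to $u$ meets $\partial U_s$ before leaving $U_s$. So $\ell(s,u)\geq1+(n-s)+d_{\sigma(s)}$.
\item Otherwise $s<n$ and $N(u)\not\subseteq U_{s+1}$, so $u$ lies in $\partial U_{s+1}$ or outside $U_{s+1}$. Then $d(v,u)\geq d_{\sigma(s+1)}$, and $\ell(s,u)\geq1+(n-(s+1))+d_{\sigma(s+1)}$.
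\end{itemize}
This proves \eqref{eq:pointwise}.

Now let $\sigma(s)=s\ (\mathrm{mod}\ m)$ for all $s\in\mathbb{Z}$. Bounding the maximum in \eqref{eq:pointwise} by a sum gives
$$
\|\pi_{n-k}-\tilde\pi_{n-k}\|_v\leq6qe^{-\beta}\sum_{t=0}^\infty e^{-\beta t}e^{-\beta d_{\sigma(n-k-t)}},
$$
which holds trivially when $n-k\leq0$. For each $t$, the average of $e^{-\beta d_{\sigma(n-k-t)}}$ over $k=0,\ldots,m-1$ is $\vartheta_m(v)$. Summing the geometric series gives the first inequality in \eqref{eq:average}.

For the second, the numbers $c_j\triangleq e^{-\beta d_j}/(m\vartheta_m(v))$ sum to one, and $c_j\geq e^{-\beta(\Delta_d(v)-\nabla_d(v))}/m$. By Jensen's inequality,
$$
\frac1{\vartheta_m(v)}=\sum_jc_je^{\beta d_j}\geq\exp\Big[\beta\sum_jc_jd_j\Big]\geq\exp\Big[\beta e^{-\beta(\Delta_d(v)-\nabla_d(v))}\theta_m(v)\Big].
$$
As $\theta_m(v)\geq\theta_m(v)/m$, the theorem follows. \qed

\section{Proof of the Variance Bound}

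Write $L=|\mathcal{K}|_\infty$. Let $\bar\pi_s\triangleq\tilde{\mathsf{F}}_s\hat\pi_{s-1}$ be the particle filter with its last sampling step omitted, and put $\bar\pi_0=\delta_x$. We will use the following consequence of the triangle inequality, valid for finite nonzero measures:
\begin{equation}\label{eq:normalise}
\Big\|\frac{\nu}{\nu(1)}-\frac{\nu'}{\nu'(1)}\Big\|\leq\frac{2\|\nu-\nu'\|}{\nu(1)} .
\end{equation}
The next lemma plays the role of the sampling estimates in \cite[Section 4.7]{rvh}.

\begin{lemma}[One Sampling Step]\label{lem:sampling}
For $s\geq0$ and $J\subseteq V$ we have $\tn{\hat\pi_s-\bar\pi_s}_J\leq9|J|^2\kappa^{-3L}/\sqrt N$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Let $s\geq1$, condition on $\hat\pi_{s-1}$, and let $\nu$ be the law of the samples $Z_l$. Then $\bar\pi_s^K(F)=\nu(g^KF)/\nu(g^K)$ for functions $F$ of block $K$, and $\kappa^L\leq g^K\leq\kappa^{-L}$.

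Let $f$ depend only on the sites in $J$, with $|f|\leq1$. Exchanging the blocks that meet $J$ one at a time writes $(\hat\pi_s-\bar\pi_s)(f)$ as a sum of at most $|J|$ terms $(\hat\pi_s^K-\bar\pi_s^K)(F)$. Here $F$ is the integral of $f$ over the other blocks $K'$ that meet $J$, each against $\hat\pi_s^{K'}$ or $\bar\pi_s^{K'}$. Put $G\triangleq g^K\,(F-\bar\pi_s^K(F))$. For every value of the samples we have $|G|\leq2\kappa^{-L}$, $\nu(G)=0$ and, by \eqref{eq:particle},
$$
\big|(\hat\pi_s^K-\bar\pi_s^K)(F)\big|\leq\kappa^{-L}\Big|\frac1N\sum_{l=1}^NG(Z_l)\Big| .
$$

The function $G$ depends on the samples, but only weakly. For $l\neq l'$, let $G'$ be the function obtained when $Z_l,Z_{l'}$ are replaced by independent copies. By \eqref{eq:normalise}, this replacement moves each $\hat\pi_s^{K'}$ by at most $8\kappa^{-2L}/N$, so $|G-G'|\leq16|J|\kappa^{-3L}/N$. Since $G'$ is independent of $(Z_l,Z_{l'})$ and $\nu(G')=0$, we have $\mathbf{E}[G'(Z_l)G'(Z_{l'})]=0$. Hence $\mathbf{E}[G(Z_l)G(Z_{l'})]\leq64|J|\kappa^{-4L}/N$. Adding the diagonal terms,
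$$
\mathbf{E}\Big[\Big(\frac1N\sum_{l=1}^NG(Z_l)\Big)^2\Big]\leq\frac{68|J|\kappa^{-4L}}{N}.
$$
Each of the at most $|J|$ terms therefore has $L^2$ norm at most $9|J|^{1/2}\kappa^{-3L}/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:variance}}

Fix $n\geq1$ and $v\in V$; the case $n=0$ is trivial. The computation tree has a root at level $n$, labelled by the block $K_{\sigma(n)}(v)$. Each node at a level $s\geq2$ has one child at level $s-1$ for each block of $\mathcal{K}_{\sigma(s-1)}$, labelled by that block. A node $a$ at level $s$ with label $K$ carries a variable $z_a\in\prod_{u\in K}\mathbb{X}^u$, with reference measure $\lambda_s^K$. The variables of its children together form a point $z_{a-}\in\mathbb{X}$; at level $1$ we put $z_{a-}=x$. To this node attach the functions
$$
p_a\triangleq p^K(z_{a-},z_a),\qquad\xi_a(z_a)\triangleq\frac{\hat\pi_{s-1}(p^K(\cdot,z_a))}{\bar\pi_{s-1}(p^K(\cdot,z_a))}\in[\varepsilon^{2L},\varepsilon^{-2L}].
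$$

We apply Lemma \ref{lem:compare} to the coordinates $z_a^u$, with $w\triangleq\prod_ap_a$ and $\tilde w\triangleq\prod_ap_a\xi_a$. The weight $w$ is local, because $z_a^u$ occurs in one factor of $p_a$ and in at most $\Delta$ factors belonging to the parent of $a$.

Integrate out the tree from the leaves upwards. By \eqref{eq:blocked} and induction, the subtree at $a$ contributes a multiple of $\tilde\pi_s^K(dz_a)$ under $w$, and a multiple of $\bar\pi_s^K(dz_a)$ under $\tilde w$. Indeed, in the second case the children contribute $\bar\pi_{s-1}$, and $\xi_a$ turns $\bar\pi_{s-1}(p^K(\cdot,z_a))$ into $\hat\pi_{s-1}(p^K(\cdot,z_a))$. Consequently
$$
\|\tilde\pi_n-\bar\pi_n\|_v\leq D_{(\mathrm{root},v)}.
$$

Next we bound the mismatch at $i=(a,u)$. We have $\gamma_z^i\propto\xi_a^{-1}\tilde\gamma_z^i$, so \eqref{eq:normalise} gives $b_i\leq2\tilde\rho(|\xi_a^{-1}-1|)$. Changing $z_a$ affects $\xi_a$ and at most $(\Delta+1)L$ factors of $w$, and so alters $\tilde w$ by a ratio of at most $\varepsilon^{-(2\Delta+6)L}$. The law of $z_a$ under $\tilde\rho$ is therefore at most this ratio times $\lambda_s^K$. It follows that
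$$
b_i\leq2\varepsilon^{-(2\Delta+7)L}\int\big|(\hat\pi_{s-1}-\bar\pi_{s-1})\big(p^K(\cdot,z_a)\big)\big|\,\lambda_s^K(dz_a).
$$
The function $p^K(\cdot,z_a)$ is bounded by $\varepsilon^{-L}$ and involves at most $\Delta L$ sites, and $\lambda_s^K$ does not depend on the samples. Minkowski's inequality and Lemma \ref{lem:sampling} give
$$
\mathbf{E}[b_i^2]^{1/2}\leq b\triangleq\frac{18\Delta^2L^2\varepsilon^{-(2\Delta+8)L}\kappa^{-3L}}{\sqrt N}.
$$

By Lemma \ref{lem:compare} and \eqref{eq:small}, the number $M\triangleq\max_i\mathbf{E}[D_i^2]^{1/2}$ satisfies $M\leq b+\frac29M$. Using Lemma \ref{lem:sampling} once more,
$$
\tn{\tilde\pi_n-\hat\pi_n}_v\leq M+\tn{\bar\pi_n-\hat\pi_n}_v\leq\tfrac97b+\tfrac12b\leq2b .
$$
Since $L\leq e^L$, this is at most $\alpha Le^{\beta'L}/\sqrt N$. \qed

\end{document}
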